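# Masked Completion via Rate Reduction: A Sharp Identifiability Threshold for Arbitrary Masks at Superlogarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoding is often explained by analogy with matrix completion. The analogy is incomplete, because masked autoencoders hide whole tokens, while most of completion theory hides independent entries. We determine, for arbitrary linear masks, when noiseless masked samples identify a $p$-dimensional subspace of $\mathbb R^d$. We assume that $p\ge C_\varepsilon\log d$ and that each mask is injective on the subspace.

The answer depends on one number $\kappa$, the largest weight at which a rate reduction objective with one head per mask stays bounded. The condition $\kappa\ge(1+\varepsilon)p$ is sufficient for every such subspace and almost all samples, and $\kappa\ge p$ is necessary for almost every subspace. This gives the sample complexity of every finitely supported masking law up to a factor $1\pm\varepsilon$. For generic subspaces, random whole-token masks attain the parameter count when the token dimension divides $p$. So does every sufficiently good biregular expander pattern, when $p$ is also large compared with the logarithm of the sample size.

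The main tool is a Bai–Yin lower bound with matrix coefficients. The results concern identifiability, and we do not give an efficient recovery algorithm.

## 1 Introduction

High-dimensional data often lie on low-dimensional structures, and a common way to learn such a structure is to hide part of each sample and reconstruct it. This raises a question that comes before any choice of network. Which masks, and how many masked samples, determine the structure? We study this question for subspaces and their unions. Two lines of work lead to it, and others are discussed in Appendix A.

**Matrix completion and sampling patterns.** An incoherent low-rank matrix can be recovered efficiently from uniformly random entries (Candès and Recht, 2009). Order-optimal guarantees are now available (Yan et al., 2026).

Much less is known for other patterns. Describing the patterns that determine a generic rank-$p$ matrix is a problem in rigidity theory (Singer and Cucuringu, 2010; Király et al., 2015). A given pattern can be tested numerically. Structural answers are known only in special cases, such as ranks one and two (Bernstein, 2017), and counting parameters in all submatrices is not enough (Kalai et al., 2016).

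**White-box models and masked autoencoding.** Pai et al. (2024) derive a masked autoencoder from the *rate reduction* objective, a difference of log-determinant coding rates. They prove that a compression step approximately denoises a Gaussian codebook. Their link between compression and completion, however, rests on the analogy with matrix completion. It does not say what whole-token masks reveal about the codebook.

**Our contributions.** We show that rate reduction gives the threshold for masked completion. Throughout, the samples are noiseless, each mask is injective on the relevant subspace, and $p\ge C_\varepsilon\log d$.

1. We attach a *strength* $\kappa$ to a subspace and a list of masks. If $\kappa\ge(1+\varepsilon)p$, the samples almost surely identify the subspace. No incoherence or randomness of the masks is needed. If $\kappa<p$, identification fails outside a null set of subspaces and samples. The result extends to unlabeled unions of subspaces under a separation condition (Theorem 2).
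2. We obtain the sample complexity of every finitely supported masking law (Theorem 4). We evaluate it for random and contiguous token masks (Corollary 5).
3. We show that every sufficiently good biregular expander with $(1+\varepsilon)p(d+n-p)$ edges determines a generic $d\times n$ matrix of rank $p\ge C_\varepsilon\log(d+n)$ (Theorem 6). The leading constant is optimal.

The sharp constants come from a random matrix estimate, whose simplest form is Theorem 3.

## 2 Approach

### 2.1 Setup and Notation

Let $U_1,\dots,U_K\subset\mathbb R^d$ be subspaces of dimension $p$, where $0<p<d$, with orthonormal bases $\mathbf U_k$. Sample $j\in[n]$ has a label $k_j\in[K]$, and we observe it through a linear map $M_j$, its *mask*:

$$x_j=\mathbf U_{k_j}\alpha_j,\qquad y_j=M_jx_j .$$

The coefficients $(\alpha_1,\dots,\alpha_n)\in\mathbb R^{p\times n}$ have any joint density. Gaussian coefficients give the codebook of Pai et al. (2024), applied here to whole samples. A sample of $N$ tokens of dimension $D$ has $d=ND$, and a token mask keeps some of these $N$ blocks of coordinates.

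The learner knows $p$ and the pairs $(M_j,y_j)$, but not the labels. A subspace is *admissible* for a mask if the mask is injective on it. We assume that $U_{k_j}$ is admissible for $M_j$. Otherwise $x_j$ could not be completed even with its subspace known.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|A|=(A^2)^{1/2}$ for symmetric $A$. "Almost every" refers to the smooth measure on the relevant manifold.

### 2.2 Strength and Rate Reduction

Consider one admissible subspace $U$. Its **strength** for the masks $M_1,\dots,M_n$ is

$$\kappa(U)=\min_{T\supsetneq U}\ \frac{\sum_j(\dim M_jT-p)}{\dim T-p},\tag{1}$$

where $T$ ranges over subspaces. It is the least number of visible dimensions that one pays per dimension added to the codebook. For $T=\mathbb R^d$, the ratio is at least $p$ exactly when $\sum_j\operatorname{rank}M_j\ge p(d+n-p)$. This is the parameter count.

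Identify $U^\perp$ with $\mathbb R^m$, where $m=d-p$. Let $B_j$ be a matrix with orthonormal rows and kernel $\{z\in U^\perp:M_jz\in M_jU\}$. We call it the *head* of mask $j$. Writing $T=U\oplus V$ gives

$$\kappa=\min_{0\ne V\subset\mathbb R^m}\frac{\sum_jw_j\dim B_jV}{\dim V},\tag{2}$$

with all $w_j=1$. We allow other weights $w_j>0$ in order to treat masking laws later.

Let $R(Z)=\frac12\log\det(I+ZZ^\top)$ be the coding rate. For $G\succ0$, let $P_j(G)$ be the orthogonal projection onto the row space of $B_jG^{1/2}$.

**Proposition 1.** *The number $\kappa$ in (2) satisfies*

$$\kappa=\max\Big\{t:\ \sup_{Z\in\mathbb R^{m\times m}}\Big[tR(Z)-\sum_jw_jR(B_jZ)\Big]<\infty\Big\}=\sup_{G\succ0}\lambda_{\min}\Big(\sum_jw_jP_j(G)\Big).$$

The bracket is a weighted rate reduction objective whose heads come from the masks. The last expression has a denoising interpretation. If $z\sim\mathcal N(0,G)$, then $G^{1/2}P_j(G)G^{1/2}$ is the covariance of the posterior mean $\mathbb E[z\mid B_jz]$.

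Proposition 1 is a form of the Brascamp–Lieb finiteness criterion (Bennett et al., 2008). We include a proof in Appendix A.1.

### 2.3 Unifying Compression and Completion

Tilt $U$ by a small matrix $\Phi\in\mathbb R^{m\times p}$. To first order, the resulting misfit of the observations is

$$\mathcal J(\Phi)=(B_j\Phi\alpha_j)_j.\tag{3}$$

If $\kappa<p$, a dimension count shows that $\mathcal J$ has a kernel. The converse is the difficult direction. For heads of rank one it follows from the matroid union theorem. Token masks give heads of large rank, and all the equations of one head share a single vector $\alpha_j$.

We use the following estimator. A $p$-dimensional subspace $T$ *fits* sample $j$ if $y_j\in M_jT$. Let $J(T)$ be the set of samples that $T$ fits. Let $\mathcal S_J$ be the set of subspaces that fit all samples in $J$. We call $T$ **certified** if it is an isolated point of $\mathcal S_{J(T)\setminus\{j\}}$ for every $j\in[n]$. Certification depends only on $p$ and the observations.

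We say that the model is **separated** if, whenever $k_i\ne k_j$,

$$U_{k_i}+\ker M_i+\ker M_j\ \ne\ U_{k_j}+\ker M_i+\ker M_j .$$

This condition is empty when $K=1$. For coordinate masks and generic subspaces, it holds if any two masks share more than $p$ visible coordinates.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds when $p\ge C_\varepsilon\log d$. Fix any masks, labels and admissible subspaces. Let $\kappa_k$ be the strength of $U_k$ for the masks of class $k$.*

*(a) If $\min_k\kappa_k\ge(1+\varepsilon)p$, then almost surely the certified subspaces form a finite list containing every $U_k$. If the model is also separated, the list is exactly $\{U_1,\dots,U_K\}$, and the observations determine the classes and all the samples.*

*(b) Let $K=1$. If some admissible subspace has strength at least $(1+\varepsilon)p$, then almost every rank-$p$ matrix $[x_1,\dots,x_n]$ is the only matrix of rank at most $p$ with its observations.*

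*(c) If $\kappa_k<p$, then the map (3) for class $k$ has a kernel for all coefficients. Outside a null set of pairs $(U_k,\alpha)$, a continuum of subspaces then fits every sample of that class. This part needs no lower bound on $p$.*

The proof is in Appendix A.2.

### 2.4 A Smallest-Eigenvalue Bound with Matrix Coefficients

By Proposition 1, a change of basis turns the heads into projections whose sum is bounded below by nearly $\kappa I$. Injectivity of (3) then follows from the next result.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $A_1,\dots,A_n\in\mathbb R^{m\times m}$ satisfy $0\preceq A_j\preceq I$ and $\sum_jA_j\succeq\kappa I$, where $\kappa\ge p$. Let $\alpha_j\sim\mathcal N(0,I_p)$ be independent. With probability at least $1-Cme^{-c\kappa}$,*

$$\lambda_{\min}\Big(\sum_jA_j\otimes\alpha_j\alpha_j^\top\Big)\ \ge\ (\sqrt\kappa-\sqrt p)^2-\eta\kappa .$$

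For $m=1$ and $A_j=1$, the main term is the limit of Bai and Yin (1993), so it cannot be improved. The theorem allows noncommuting coefficients of any rank, in dimension exponentially large in $\kappa$. The matrix Chernoff inequality would need $\kappa$ of order $p\log(mp)$. The proof is in Appendix A.3.

## 3 Evaluating the Threshold

We now apply Theorem 2 to particular families of masks. The proofs are in Appendix A.4.

**Random masks.** Draw the masks independently from a finitely supported law whose masks are injective on every $U_k$. Draw the labels independently of each other and of the masks, with probabilities $\pi_k>0$. Given the masks and labels, the coefficients have any joint density. Define

$$\theta(U)=\min_{T\supsetneq U}\frac{\mathbb E\dim MT-p}{\dim T-p},\qquad n_\star=\max_k\frac{p}{\pi_k\,\theta(U_k)}\in(0,\infty].$$

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $p\ge C\log d$, the following holds with probability at least $1-Ke^{-cp}$.*

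- *If $n\ge(1+\varepsilon)n_\star$, then $\min_k\kappa_k\ge(1+\varepsilon/2)p$, and the conclusions of Theorem 2(a) hold.*
- *If $n\le(1-\varepsilon)n_\star$, then $\min_k\kappa_k<p$, and Theorem 2(c) applies.*

The quantity $\theta(U)$ is a minimum of linear functions of the masking law. Choosing the most informative law on a given finite set of masks is therefore a concave maximization problem.

**Whole-token masks.** For the usual masking schemes, submodularity controls $\theta$.

**Corollary 5.** *Let $d=ND$ and $h<s\le N$. Suppose that any $h$ tokens determine an element of $U$, and that the mask shows $s$ uniformly random tokens. Then*

$$\frac{s-h}{N-h}\ \le\ \theta(U)\ \le\ \frac{s-p/D}{N-p/D}.$$

*The same bounds hold for a uniformly random cyclic window of $s$ tokens. In that case it is enough that every cyclic window of $h$ tokens determines an element of $U$.*

When $p=hD$, almost every $U$ satisfies the hypothesis, and the two bounds agree. For $K=1$ we get

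$$n_\star=\frac{p(d-p)}{sD-p}.$$

This is exactly the parameter count. Thus, in the range of Theorem 4, hiding whole tokens costs asymptotically nothing in sample size compared with any law of linear masks of rank $sD$. The number of tokens may be fixed or growing.

**The parameter count can be wrong.** Take $N=3$, hide one uniformly random token, and let $U$ be generic with $D<p<2D$. The kernels of the three heads are generic $D$-dimensional subspaces of $\mathbb R^{3D-p}$, and any two of them intersect nontrivially.

If $p\le3D/2$, their common intersection is zero, so $\theta\ge1/3$. Taking $V$ to be a pairwise intersection gives equality. Hence $n_\star=3p$, although the parameter count is close to $2p$ when $p$ is close to $D$. If $p>3D/2$, the common intersection is nonzero and no sample size suffices.

**Deterministic masks.** Let $\Omega\in\{0,1\}^{d\times n}$ mark the observed entries of a matrix, and let $\sigma_2(\Omega)$ be its second singular value.

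**Theorem 6.** *For every $\varepsilon\in(0,1)$ there are $\gamma,C>0$ such that the following holds. Suppose $\Omega$ has $s$ ones in each column and $\Delta$ ones in each row, and*

$$\sigma_2(\Omega)\le\gamma\sqrt{s\Delta},\qquad ns\ge(1+\varepsilon)\,p(d+n-p),\qquad C\log(d+n)\le p<\min(d,n).$$

*Then almost every $d\times n$ matrix of rank $p$ is the only matrix of rank at most $p$ with its entries on $\Omega$.*

The theorem covers sparse and dense patterns and every aspect ratio. Biregular Ramanujan graphs with this many edges satisfy the spectral condition, once $C$ is large enough.

## 4 Conclusion

For linear structure of superlogarithmic dimension and admissible masks, completion and compression have the same threshold. Up to a factor $1+o(1)$, and up to null sets, masked samples identify a subspace exactly when rate reduction at weight $p$ is bounded.

Three limitations remain. Our estimator is an exhaustive search, and we do not know whether the threshold can be reached in polynomial time for all masks. The observations are noiseless. Finally, we do not know whether Theorem 2 needs $p$ to grow with $d$. Theorem 4 does: for $p=D=1$ and $s=\lfloor\sqrt d\rfloor$, a set of $2n_\star$ random masks typically misses a constant fraction of the coordinates.

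## Appendix A Other Related Work

**Completable patterns.** The closest work is that of Brakensiek et al. (2025). They use a subspace potential related to (2) to obtain a deterministic polynomial-time test for the matrix completion matroid, conditional on a question of Mason. Theorem 2 is unconditional and allows arbitrary linear masks and nongeneric subspaces. It loses a factor $1+\varepsilon$ and does not settle Mason's question.

Pimentel-Alarcón et al. (2016) study counting conditions, and use extra columns to pass from finitely many completions to one. Our certification rule is a leave-one-out version of that idea. Eriksson et al. (2011) give recovery guarantees for unions of subspaces from random entries.

**Expander patterns.** Bhojanapalli and Jain (2014) complete strongly incoherent matrices from Ramanujan patterns of degree of order $p^2$. Their recovery is efficient and uniform over matrices, whereas Theorem 6 concerns generic identifiability at the parameter count. Krivelevich et al. (2023) prove related results on the rigidity of pseudorandom graphs, without the sharp constant.

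**Random matrices with matrix coefficients.** Haagerup and Thorbjørnsen (1999) prove sharp edge bounds when each coefficient multiplies a large square complex Gaussian matrix. In Theorem 3, each coefficient has only one Gaussian vector. The general bounds of Bandeira et al. (2023) give the sharp edge when $\max_j\operatorname{tr}A_j$ is much smaller than $\kappa$, which token masks need not satisfy.

Our proof combines three existing ideas:

- bounds on crossing operator sums (Haagerup and Thorbjørnsen, 1999; Buchholz, 2001);
- moment comparison with a smaller scalar model (Bandeira and van Handel, 2016);
- nonbacktracking operators (Benaych-Georges et al., 2020; Dumitriu and Zhu, 2024).

### A.1 Companion to Section 2.2

*Proof of Proposition 1.* Put $f(G)=\sum_jw_j\log\det(B_jGB_j^\top)$. Heads with no rows contribute zero. With $G=I+ZZ^\top$, twice the objective equals $t\log\det G-f(G)$, and $G$ ranges over all $G\succeq I$.

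**Boundedness for $t\le\kappa$.** Fix an orthogonal matrix $O_0$. Let $V_i$ be the span of its first $i$ columns, and set

$$I_j=\{i:\dim B_jV_i>\dim B_jV_{i-1}\}.$$

The square minor of $B_jO$ on the columns $I_j$ is nonzero at $O=O_0$. It is therefore bounded away from zero on a neighborhood of $O_0$.

Let $G=O\operatorname{diag}(\lambda_i)O^\top$, with $O$ in this neighborhood and $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}:=1$. The Cauchy–Binet formula and summation by parts give

$$f(G)+C\ \ge\ \sum_jw_j\sum_{i\in I_j}\log\lambda_i=\sum_{i=1}^m\log\frac{\lambda_i}{\lambda_{i+1}}\sum_jw_j\dim B_jV_i\ \ge\ \kappa\log\det G .$$

By compactness of the orthogonal group, one constant $C$ works for all $G\succeq I$.

**Unboundedness for $t>\kappa$.** Let $\Pi$ be the projection onto a minimizer in (2), and take $G=I+\lambda\Pi$. Then $t\log\det G-f(G)=(t-\kappa)\operatorname{rank}(\Pi)\log\lambda+O(1)$ as $\lambda\to\infty$.

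**The spectral formula.** For $t<\kappa$, the first step shows that the objective tends to $-\infty$ as $\|G\|\to\infty$. It therefore has a maximizer $G\succeq I$. Its derivative there is nonpositive in every positive semidefinite direction, so

$$tG^{-1}\preceq\sum_jw_jB_j^\top(B_jGB_j^\top)^{-1}B_j .$$

Conjugating by $G^{1/2}$ gives $\sum_jw_jP_j(G)\succeq tI$.

Conversely, suppose $0\preceq A_j\preceq I$ and $\sum_jw_jA_j\succeq tI$. For any subspace $V$ with projection $\Pi_V$,

$$\sum_jw_j\dim A_jV\ \ge\ \sum_jw_j\operatorname{tr}(\Pi_VA_j\Pi_V)\ \ge\ t\dim V.\tag{4}$$

Take $A_j=P_j(G)$. Since $\dim P_j(G)V=\dim B_jG^{1/2}V$, we obtain $\kappa\ge t$. ∎

### A.2 Companion to Section 2.3

*Proof of Theorem 2.*

**Injectivity of the linearization.** Fix a class with $\kappa_k\ge(1+\varepsilon)p$, write $U=U_k$, and delete any one sample. By (2), the strength drops by at most one. For $C_\varepsilon$ large, it still exceeds $\kappa'=(1+\varepsilon/2)p$.

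Proposition 1 gives $G$ with $\sum_jP_j(G)\succeq\kappa'I$, where the sum runs over the remaining samples of the class. Apply Theorem 3 with $\eta<(1-\sqrt{p/\kappa'})^2$. For $C_\varepsilon$ large, the polynomial

$$\alpha\mapsto\det\sum_jP_j(G)\otimes\alpha_j\alpha_j^\top$$

is nonzero with positive Gaussian probability. Hence it is nonzero almost everywhere.

The matrix in this determinant represents the form $\Psi\mapsto\sum_j\|P_j(G)\Psi\alpha_j\|^2$. Substituting $\Psi=G^{-1/2}\Phi$ shows that (3) is almost surely injective on the remaining samples.

**The true subspaces are certified.** A subspace near $U$ is the range of $\mathbf U+\Phi$, for a small map $\Phi:\mathbb R^p\to U^\perp$. If it fits sample $j$ of the class, then $M_j(\mathbf U+\Phi)\alpha_j'=M_j\mathbf U\alpha_j$ for some $\alpha_j'$.

Admissibility gives $\alpha'_j=\alpha_j+O(\|\Phi\|)$, and the definition of $B_j$ gives $B_j\Phi\alpha_j'=0$. So a nearby subspace that fits all the remaining samples has $\mathcal J(\Phi)=O(\|\Phi\|^2)$. Injectivity forces $\Phi=0$ when $\Phi$ is small. Thus $U$ is isolated after any single deletion. Requiring it to fit further samples preserves isolation, so $U$ is certified.

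**Other certified subspaces.** Each $\mathcal S_J$ is semialgebraic, so it has finitely many isolated points. In particular, the certified list is finite.

Fix $j\notin J$ and all coefficients other than $\alpha_j$. This fixes $\mathcal S_J$. An isolated point $T$ of $\mathcal S_J$ with $M_jU_{k_j}\not\subset M_jT$ fits sample $j$ only when $\alpha_j$ lies in a proper subspace. By Fubini's theorem and a finite union over $(J,j)$, almost surely every certified $T$ satisfies

$$M_jT=M_jU_{k_j}\qquad\text{for all }j\in J(T).\tag{5}$$

Here inclusion implies equality because $\dim M_jU_{k_j}=p$.

Now assume separation. By (5), $T+\ker M_j=U_{k_j}+\ker M_j$ for $j\in J(T)$. So all samples in $J(T)$ have the same label $k$. The set $J(T)$ is non-empty because $T$ is isolated.

Suppose $T\ne U_k$. For $j\in J(T)$, the mask $M_j$ is injective on $T$ and maps $T+U_k$ onto $M_jT$. Every $p$-dimensional subspace of $T+U_k$ near $T$ therefore has the same images and fits the same samples. This contradicts isolation, so $T=U_k$.

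It follows also that $U_k$ fits exactly the samples of class $k$. Admissibility then determines each $x_j$. This proves (a).

**Generic uniqueness.** Let $\mathcal V$ be the set of $d\times n$ matrices of rank at most $p$. It has dimension $e=p(d+n-p)$, since $n\ge\kappa>p$. Call $X\in\mathcal V$ *regular* if it has rank $p$, its column space is admissible, and (3) is injective after any single deletion.

Write $X=\mathbf U\alpha$, now with $\mathbf U$ an arbitrary $d\times p$ matrix. Regularity says that $\alpha$ and all the $M_j\mathbf U$ have rank $p$, and that for each $j$ the differential of

$$(\mathbf U,(\alpha_i)_{i\ne j})\mapsto(M_i\mathbf U\alpha_i)_{i\ne j}$$

has only the $p^2$-dimensional kernel that comes from changes of basis. These are lower bounds on the ranks of polynomial matrices. By the first step they hold somewhere, so they hold outside a proper algebraic set. The irregular matrices therefore form a semialgebraic subset of $\mathcal V$ of dimension less than $e$.

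On regular matrices, the observation map has finite fibers, by the second step. Hence the regular matrices that share their observations with an irregular matrix also form a set of dimension less than $e$. For almost every $X$, then, every completion in $\mathcal V$ is regular and has a certified column space. By the third step, which does not use the strength assumption, this is the column space of $X$. Admissibility gives (b).

**Necessity.** If $\kappa_k<p$, some $V$ satisfies $\sum_j\dim B_jV<p\dim V$. The map (3) then has a kernel among the $\Phi$ with range in $V$.

Consider the observation map on the connected analytic manifold of tuples $(T,(x_j))$ with $x_j\in T$, where $j$ ranges over the class. A nonzero $\Phi\in\ker\mathcal J$ gives a kernel vector of its differential, because each $M_j\Phi\alpha_j\in M_jU$ can be cancelled by changing $\alpha_j$. Outside a null set, the differential has locally constant rank, so the fiber is locally a manifold of positive dimension. By admissibility, distinct nearby points of the fiber have distinct subspaces. This proves (c). ∎

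### A.3 Companion to Section 2.4

Let $\alpha_j\sim\mathcal N(0,I_p)$ be independent, and put $\Xi_j=\alpha_j\alpha_j^\top-I$. The following estimate allows indefinite coefficients, which Theorem 6 needs.

**Lemma 7.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $A_j\in\mathbb R^{m\times m}$ be symmetric, with*

$$\|A_j\|\le1,\qquad\sum_jA_j^2\preceq\nu I,\qquad\sum_j|A_j|\preceq\nu^2I,\qquad\eta\le\nu/p\le1/\eta .$$

*With probability at least $1-Cme^{-cp}$, every $0<t\le(1-\eta)/\sqrt{\nu p}$ with $tA_j\otimes\Xi_j\prec I$ for all $j$ satisfies*

$$\sum_j\frac{tA_j}{(I+tA_j)(I+tA_j-t\|\alpha_j\|^2A_j)}\otimes\alpha_j\alpha_j^\top\ \succ\ \Big(\sum_j\frac{tA_j}{I+tA_j}-I\Big)\otimes I_p.\tag{6}$$

The fractions denote functions of the symmetric matrix $A_j$. We first deduce Theorem 3 and then prove the lemma.

*Proof of Theorem 3.* It suffices to take $\eta\le1/2$ and prove the bound with error $O(\eta\kappa)$, where the implied constant is absolute. We may assume that $\kappa$ is large in terms of $\eta$.

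**Reductions.** Let $S=\sum_jA_j$, and replace $A_j$ by $\kappa S^{-1/2}A_jS^{-1/2}$. Since $S\succeq\kappa I$, this keeps $0\preceq A_j\preceq I$ and cannot increase the smallest eigenvalue of the random sum. So we may assume $\sum_jA_j=\kappa I$.

If $p<\eta^2\kappa$, append independent coordinates to the $\alpha_j$ until $p=\lceil\eta^2\kappa\rceil$. The original random matrix is a principal submatrix of the new one, and the claimed bound changes by $O(\eta\kappa)$. So we may also assume $\eta^2\kappa\le p\le\kappa$.

**Control of single terms.** We have $\sum_j\|A_j\|\le\kappa m$ and $\mathbb E\|\alpha_j\|^{2b}\le(p+2b)^b$ for integers $b\ge1$. Markov's inequality with $b=\lfloor\eta p/4\rfloor$ gives

$$\mathbb P\Big(\max_j\|A_j\|\,\|\alpha_j\|^2>(1+\eta)p\Big)\le\kappa m\Big(\frac{1+\eta/2}{1+\eta}\Big)^b\le Cme^{-c\kappa}.$$

**Conclusion.** Apply Lemma 7 with accuracy parameter $\eta^2$, with $\nu=\kappa$, and with $t=(1-\eta)/\sqrt{\kappa p}$. Since $t(1+\eta)p<1$, the condition on single terms holds outside the event just bounded.

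The $j$th coefficient on the left of (6) is at most $tA_j/(1-t(1+\eta)p)$. The right side is at least $(t\kappa/(1+t)-1)I$. The smallest eigenvalue is therefore at least

$$\big(1-t(1+\eta)p\big)\Big(\frac{\kappa}{1+t}-\frac1t\Big)=(\sqrt\kappa-\sqrt p)^2-O(\eta\kappa).\qquad∎$$

#### A.3.1 Key Auxiliary Lemmas

Define the *nonbacktracking matrix* $H$ by its blocks

$$H_{ij}=\mathbf 1_{i\ne j}\ |A_i|^{1/2}\operatorname{sgn}(A_j)|A_j|^{1/2}\otimes\Xi_j .$$

Let $H_0$ be the same matrix for the scalar model, in which $m=1$ and there are $n_0$ coefficients, all equal to one.

**Lemma 8.** *Under the hypotheses of Lemma 7, if $\nu\ge1$, $\ell\ge1$ and $n_0\ge\nu+2\ell$, then*

$$\mathbb E\|H^\ell\|_F^2\le m\nu^2\,\mathbb E\|H_0^\ell\|_F^2 .$$

*Proof.* Expanding the product gives

$$\|H^\ell\|_F^2=\sum\operatorname{tr}\big(C^{0}_{j_0}\cdots C^{2\ell-1}_{j_{2\ell-1}}\big)\,\operatorname{tr}\big(\Xi_{j_1}\cdots\Xi_{j_{\ell-1}}\Xi_{j_\ell}^2\,\Xi_{j_{\ell+1}}\cdots\Xi_{j_{2\ell-1}}\big).\tag{7}$$

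The sum runs over sequences whose cyclically adjacent indices differ. Here $C^a_j=|A_j|$ at the positions $a\in\{0,\ell\}$, and $C^a_j=A_j$ at all other positions.

Group the sequences by the partition $\mathcal P$ of positions into classes of equal indices. The expectation of the second trace is a number $\omega(\mathcal P)$, which is the same in both models. It is nonnegative: by Wick's formula, an expected product of entries of the $\Xi_j$ counts pairings that contain no pair within a single factor. It vanishes if a position other than $0$ or $\ell$ is a singleton. So we need only consider partitions with at most two singletons.

**Sums without distinctness.** Let $\mathcal Q$ be a partition with at most two singletons. We claim that

$$\Big\|\sum_{j\text{ constant on the blocks of }\mathcal Q}C^0_{j_0}\cdots C^{2\ell-1}_{j_{2\ell-1}}\Big\|\le\nu^{|\mathcal Q|+2}.\tag{8}$$

To see this, apply the factors from right to left. Give each nonsingleton block its own auxiliary tensor factor $\mathbb R^n$, which stores its index.

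- At the first position of the block, apply $x\mapsto\sum_jC_j^ax\otimes e_j$, of norm at most $\sqrt\nu$.
- At each intermediate position, apply $\sum_jC^a_j\otimes e_je_j^\top$, of norm at most one.
- At its last position, apply $\sum_jx_j\otimes e_j\mapsto\sum_jC^a_jx_j$, of norm at most $\sqrt\nu$.
- At a singleton, apply $\sum_jC^a_j$, of norm at most $\nu^2$.

Each map acts as the identity on the other auxiliary factors. Their composition is the sum in (8), whether or not the blocks cross. This proves the claim.

**Imposing distinctness.** Let $b=|\mathcal P|$. Möbius inversion writes the sum over sequences with partition exactly $\mathcal P$ as a signed combination of the sums (8), over coarsenings $\mathcal Q$ of $\mathcal P$. The absolute value of the coefficient is the number of permutations of the blocks of $\mathcal P$ whose cycles induce $\mathcal Q$. The resulting sum therefore has norm at most

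$$\nu^2\cdot\nu(\nu+1)\cdots(\nu+b-1)\ \le\ \nu^2\cdot n_0(n_0-1)\cdots(n_0-b+1).$$

The last product counts the sequences with partition $\mathcal P$ in the scalar model. Taking the trace costs a factor $m$. Multiplying by $\omega(\mathcal P)\ge0$ and summing proves the lemma. ∎

**Lemma 9.** *For every $\xi\in(0,1/2)$ there are $c,C>0$ such that, if $\xi\le n_0/p\le1/\xi$, $p\ge C$ and $1\le\ell\le cp$, then*

$$\mathbb E\|H_0^\ell\|_F^2\le Cp^6(n_0p)^\ell(1-\xi)^{-2\ell}.$$

*Proof.* Constants may depend on $\xi$. Put

$$W=[\alpha_1,\dots,\alpha_{n_0}],\qquad\rho=\sqrt{n_0p},\qquad\Lambda=n_0+p+\|W\|^2 .$$

For complex $z$ with $|z|\le1/2$, suppose $(I-zH_0)f=g$. Set $v=\sum_j\Xi_jf_j$ and $\beta_j=\alpha_j^\top f_j$. Then

$$(1-z)f_j=g_j+zv-z\alpha_j\beta_j.\tag{9}$$

Sum (9) over $j$, using $\sum_jf_j=W\beta-v$. Also multiply (9) by $\alpha_j^\top$. Together these give

$$\begin{pmatrix}(1-z+zn_0)I&-W\\-zW^\top&\operatorname{diag}(1-z+z\|\alpha_j\|^2)\end{pmatrix}\begin{pmatrix}v\\\beta\end{pmatrix}=\begin{pmatrix}-\sum_jg_j\\(\alpha_j^\top g_j)_j\end{pmatrix}.\tag{10}$$

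Rescaling $\beta$ by $\tau\in[1,4\sqrt\Lambda]$ changes the off-diagonal blocks to $-W/\tau$ and $-z\tau W^\top$. If the rescaled matrix has an inverse of norm at most a constant, then (9) and (10) give $\|f\|\le C\Lambda^2\|g\|$. In that case $\|(I-zH_0)^{-1}\|\le C\Lambda^2$.

**A deterministic bound.** Take $\tau=4\sqrt\Lambda$ and $|z|\le1/(8\Lambda)$. The rescaled matrix is within $5/8$ of the identity. Cauchy's estimate for the Taylor coefficients of $(I-zH_0)^{-1}$ gives

$$\|H_0^\ell\|\le C\Lambda^2(8\Lambda)^\ell.\tag{11}$$

**A high-probability bound.** Fix a small $\delta=\delta(\xi)$. Let $E$ be the event that

- every $\|\alpha_j\|^2$ is within $\delta p$ of $p$, and
- all $\min(n_0,p)$ squared singular values of $W$ are within $\delta p$ of $[n_0+p-2\rho,\ n_0+p+2\rho]$.

By Appendix A.5, $\mathbb P(E^c)\le Ce^{-c_1p}$.

Take $\tau=\sqrt\rho$ and $|z|\le(1-\xi)/\rho$. On $E$, replacing the diagonal blocks by $(1+zn_0)I$ and $(1+zp)I$ changes the matrix by $O(\delta+1/p)$. In the singular bases of $W$, the new matrix splits into blocks with bounded entries.

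The $1\times1$ blocks equal $1+z\min(n_0,p)$, so they have modulus at least $\xi$. The $2\times2$ block for a singular value $\sigma$ has determinant

$$(1+zn_0)(1+zp)-z\sigma^2=(1-z\rho e^{i\varphi})(1-z\rho e^{-i\varphi})+O(\delta)$$

for some real $\varphi$. The product on the right has modulus at least $\xi^2$. For small $\delta$ and large $p$, the rescaled matrix in (10) therefore has a bounded inverse on the whole disc. Since $\Lambda\le Cp$ on $E$, Cauchy's estimate gives

$$\|H_0^\ell\|\le Cp^2\big(\rho/(1-\xi)\big)^\ell\qquad\text{on }E.$$

**Aggregating the bounds.** We have $\mathbb E\Lambda^b\le(Cp)^b$ for $b\le p$. By (11) and Cauchy–Schwarz,

$$\mathbb E\big[\|H_0^\ell\|^2\mathbf 1_{E^c}\big]\le(Cp)^{2\ell+4}e^{-c_1p/2}.$$

Since $\rho\ge\sqrt\xi\,p$, this is at most $Cp^4\rho^{2\ell}$ when $\ell\le cp$ and $c$ is small. Finally, $H_0$ has $n_0p\le Cp^2$ rows, which gives the Frobenius bound. ∎

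*Proof of Lemma 7.* We may assume that $p$ is large. Put $\xi=\eta/4$, $\ell=\lfloor c'p\rfloor$ and $n_0=\lceil\nu\rceil+2\ell$. Choose $c'>0$ so small that Lemma 9 applies and $n_0\le(1+\xi)\nu$.

By Lemmas 8 and 9 and Markov's inequality, the spectral radius of $H$ is less than

$$\frac{\sqrt{n_0p}}{(1-\xi)^2}\le\frac{\sqrt{\nu p}}{1-\eta},$$

except with probability $Cmp^8(1-\xi)^{2\ell}\le Cme^{-cp}$. On this event, $I+uH$ is invertible for all $u\in[0,t]$.

Let $Y_j=A_j\otimes\Xi_j$. Then $H=H_LH_R-\operatorname{diag}(Y_j)$, where $H_L$ is the block column with entries $|A_j|^{1/2}\otimes I$, and $H_R$ is the block row with entries $\operatorname{sgn}(A_j)|A_j|^{1/2}\otimes\Xi_j$. By hypothesis, $I-uY_j\succ0$ on $[0,t]$. The determinant lemma gives

$$\det(I+uH)=\det F(u)\prod_j\det(I-uY_j),\qquad F(u)=I+\sum_juY_j(I-uY_j)^{-1}.$$

So $F$ is symmetric, continuous and nonsingular on $[0,t]$, with $F(0)=I$. Hence $F(t)\succ0$.

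For an eigenvalue $a$ of $A_j$, checking separately on $\alpha_j$ and on $\alpha_j^\perp$ gives

$$ta\,\Xi_j(I-ta\,\Xi_j)^{-1}=-\frac{ta}{1+ta}I+\frac{ta\,\alpha_j\alpha_j^\top}{(1+ta)(1+ta-ta\|\alpha_j\|^2)} .$$

Substituting this into $F(t)\succ0$ yields (6). ∎

### A.4 Companion to Section 3

*Proof of Theorem 4.* Suppose $n\ge(1+\varepsilon)n_\star$, and fix $k$. Apply Proposition 1 with the mask probabilities as weights. It gives a deterministic $G$ such that

$$\mathbb E\big[\mathbf 1_{k_j=k}P_j(G)\big]\succeq(1-\varepsilon/10)\,\pi_k\theta(U_k)\,I .$$

By the matrix Chernoff inequality, $\sum_j\mathbf 1_{k_j=k}P_j(G)\succeq(1+\varepsilon/2)pI$, except with probability $de^{-c'p}$. Proposition 1, now with unit weights, gives $\kappa_k\ge(1+\varepsilon/2)p$. Take a union bound over $k$ and use $p\ge C\log d$.

Suppose instead that $n\le(1-\varepsilon)n_\star$. Choose $k$ attaining $n_\star$, and $T=U_k\oplus V$ attaining $\theta(U_k)$. Then $\kappa_k\le\sum_j\mathbf 1_{k_j=k}\dim(B_jV)/\dim V$. This is a sum of independent $[0,1]$-valued variables with mean at most $(1-\varepsilon)p$. By the scalar Chernoff inequality, it is less than $p$ except with probability $e^{-cp}$. ∎

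*Proof of Corollary 5.* The upper bound follows by taking $T=\mathbb R^d$. For the lower bound we use the sliding-window argument of Jiang et al. (2014).

Fix $T\supsetneq U$. The dimension of the restriction of $T$ to a set of tokens is a submodular function of that set. Let $g_a$ be its average over the cyclic windows of length $a$. Submodularity for two adjacent windows gives $2g_a\ge g_{a-1}+g_{a+1}$ for $1\le a<N$. Since $g_h\ge p$ and $g_N=\dim T$, concavity yields

$$g_s-p\ge\frac{s-h}{N-h}(\dim T-p).$$

This proves the bound for windows. Averaging over all cyclic orders proves it for uniformly random sets. ∎

*Proof of Theorem 6.* By transposition, assume $n\ge d$. By Theorem 2(b), it suffices to find one admissible $U$ of strength at least $(1+\varepsilon/2)p$.

**Parameters.** The edge count implies $s\ge(1+\varepsilon)p$. Put

$$p'=\max(p,\lceil s/4\rceil),\qquad x=p'/s\in\Big[\frac14,\frac1{1+\varepsilon}\Big],\qquad q=\frac sd=\frac\Delta n .$$

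Then

$$\Delta\,\frac{1-x}{1-qx}=\frac{n(s-p')}{d-p'}\ge(1+\varepsilon)p.\tag{12}$$

If $p'=p$, the inequality follows from the edge count. If $p'>p$, the middle expression is at least $s-p'\ge s/2\ge2p$.

Choose $\xi>0$ small in terms of $\varepsilon$, put $\gamma=\xi^2$, and then take $C$ large.

**Indefinite coefficients.** Let $\omega_i\in\{0,1\}^n$ be row $i$ of $\Omega$. On $\mathbf 1^\perp\subset\mathbb R^n$, define

$$\Pi_i=\operatorname{diag}(\omega_i)-\frac{\omega_i\omega_i^\top}{\Delta},\qquad b_i=\frac{\omega_i-q\mathbf 1}{\sqrt\Delta},\qquad A_i=\Pi_i-\xi^{-1}b_ib_i^\top .$$

Here $\Pi_i$ is a projection, $\Pi_ib_i=0$, and $\|b_i\|^2=1-q$. Biregularity and expansion give, on $\mathbf 1^\perp$,

$$\sum_ib_ib_i^\top\preceq\gamma^2sI,\qquad(1-\gamma^2)sI\preceq\sum_i\Pi_i\preceq sI .$$

Consequently $\|\xi A_i\|\le1$, $\sum_iA_i^2\preceq(1+\xi)sI$, and $\sum_i|A_i|\preceq2sI$.

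Draw independent $u_1,\dots,u_d\sim\mathcal N(0,I_{p'})$, and put $t=(1+\xi)/s$. Apply Lemma 7 in dimension $p'$ to the coefficients $\xi A_i$, with $\nu=\xi^2(1+\xi)s$ and $\eta=\xi^2$, at the parameter value $t/\xi$. This value is allowed, because $(1+\xi)^{3/2}\sqrt x\le1-\xi^2$ for small $\xi$.

Since $p'\ge C\log(d+n)$, with positive probability the conclusion of the lemma holds and every $\|u_i\|^2\le(1+\xi)p'$. The latter ensures the condition on single terms. Moreover, for large $s$,

$$\sum_i\frac{tA_i}{I+tA_i}\succeq ts\Big(\frac{1-\gamma^2}{1+t}-\frac{2\gamma^2}{\xi}\Big)I\succeq I .$$

So the left side of (6) is positive definite. After division by $t$, its $i$th coefficient is at most

$$\frac{\Pi_i}{1-x(1+\xi)^2}-\frac{b_ib_i^\top}{\xi+(1-q)x(1+\xi)^2}.$$

We conclude that

$$\sum_i(\Pi_i-a\,b_ib_i^\top)\otimes u_iu_i^\top\succeq0,\qquad\frac1a=\frac{\xi+(1-q)x(1+\xi)^2}{1-x(1+\xi)^2}.\tag{13}$$

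**From the spectral bound to strength.** Let $\psi_1,\dots,\psi_n\in\mathbb R^{p'}$ sum to zero. Put $w_{ij}=u_i^\top\psi_j$, and let $\bar w_i$ be its average over the observed entries in row $i$. Inequality (13) says that

$$\sum_{\Omega_{ij}=1}(w_{ij}-\bar w_i)^2\ge a\Delta\sum_i\bar w_i^2 .$$

Hence, for every $z\in\mathbb R^d$,

$$\sum_{\Omega_{ij}=1}(z_i-w_{ij})^2\ge\Delta\sum_i\big[a\bar w_i^2+(z_i-\bar w_i)^2\big]\ge\kappa_0\|z\|^2,\qquad\kappa_0=\frac{\Delta}{1+1/a}.\tag{14}$$

Since $1+1/a=(1-qx)/(1-x)+O_\varepsilon(\xi)$, inequality (12) gives $\kappa_0\ge(1+\varepsilon/2)p$ for small $\xi$.

Let $\mathbf U$ consist of the first $p$ columns of the matrix with rows $u_i^\top$, and let $U$ be its range. Almost surely $U$ is admissible. Restrict (14) to vectors $\psi_j$ supported on the first $p$ coordinates.

For $z\perp U$, the zero-sum condition can be dropped. Indeed, replace $\psi_j$ by $\psi_j-\bar\psi$ and $z$ by $z-\mathbf U\bar\psi$, where $\bar\psi$ is the mean of the $\psi_j$. This preserves the left side of (14) and cannot decrease $\|z\|$. Minimizing over each $\psi_j$ now gives

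$$\sum_j\operatorname{dist}(M_jz,M_jU)^2\ge\kappa_0\|z\|^2\qquad(z\in U^\perp).$$

Each summand is a quadratic form between $0$ and $\|z\|^2$, with kernel $\ker B_j$. By (4), $\kappa(U)\ge\kappa_0$. ∎

### A.5 Generic Concentration Inequalities

Besides scalar Chernoff bounds, we used two standard results.

**Gaussian singular values** (Davidson and Szarek, 2001, Theorem II.13). Let $W$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-u^2/2}$, all $\min(a,b)$ singular values of $W$ lie in

$$\big[\,|\sqrt a-\sqrt b|-u,\ \sqrt a+\sqrt b+u\,\big].$$

The case $b=1$ controls $\|\alpha_j\|$. Integrating the tail gives the moment bound on $\Lambda$ in Lemma 9.

**Matrix Chernoff** (Tropp, 2012). Let $Q_j$ be independent $m\times m$ matrices with $0\preceq Q_j\preceq I$, and put $\mu=\lambda_{\min}(\sum_j\mathbb EQ_j)$. For $\delta\in(0,1)$,

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jQ_j\Big)\le(1-\delta)\mu\Big)\le m\,e^{-\delta^2\mu/2}.$$
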